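\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\cS}{{\cal S}}

\begin{document}

\title{Learning and Testing Sparse Polynomials with $O(1/\epsilon)$ Queries Below a Golden-Ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how small $\epsilon$ must be before learning an $s$-sparse polynomial over $F_2$ costs no more than the $\Theta(1/\epsilon)$ queries needed to check the answer. For polynomials in ${\rm poly}(s)$ variables, we show that the threshold is $\epsilon=s^{-\beta^*+o(1)}$, where $\beta^*=\lambda/(1-\lambda)=2.2705\ldots$ and $\lambda=0.6942\ldots$ is the base-two logarithm of the golden ratio.

The main result is a polynomial-time proper learning algorithm that makes $\tilde O((s/\epsilon)^\lambda)$ queries whenever $\epsilon\le s^{-2}$. This is optimal up to logarithmic factors for $s^{-2.618}\le\epsilon\le s^{-2}$.

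As a consequence, $s$-sparse polynomials in any number of variables are testable with $O(1/\epsilon)$ queries for $\epsilon\le s^{-2.271}$. The previous threshold, due to Bshouty and Haddad, was $s^{-8.422}$. We also show that the exponent for testing cannot be lowered to $2.15$.
\end{abstract}

\section{Introduction}
The testing of algebraic properties began with Blum, Luby and Rubinfeld~\cite{BLR} and Rubinfeld and Sudan~\cite{RS}, and Goldreich, Goldwasser and Ron~\cite{GGR} linked testing to learning. Sparse polynomials have been studied from both sides~\cite{B20,B22,BH,BM,D07,D11,RB,SS}.

An {\it $s$-sparse polynomial} is a sum over $F_2$ of at most $s$ monomials in $x_1,\ldots,x_n$. Our algorithms have black-box access to a function $f:\{0,1\}^n\to\{0,1\}$, measure distance under the uniform distribution, and must succeed with probability $2/3$. A {\it learning algorithm} is promised that $f$ is $s$-sparse and must output a function within distance $\epsilon$ of $f$. It is {\it proper} if its output is $s$-sparse. A {\it testing algorithm} must accept $s$-sparse polynomials and reject functions at distance at least $\epsilon$ from all of them.

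Checking a given hypothesis takes $\Theta(1/\epsilon)$ queries, and testing takes $\Omega(1/\epsilon)$ queries~\cite{BG}. Bshouty and Haddad~\cite{BH} gave a testing algorithm with $O(1/\epsilon)$ queries for $\epsilon<s^{-8.422}$. Their algorithm learns the target after reducing the number of variables, and the exponent $8.422$ comes from the cost of this learning stage. This suggests a question about the class itself.
\begin{quote}
How small must $\epsilon$ be before learning an $s$-sparse polynomial costs no more than checking the answer?
\end{quote}
We determine the exponent exactly. Let
$$\varphi=\frac{1+\sqrt5}{2},\qquad \lambda=\log_2\varphi=0.6942\ldots,\qquad \beta^*=\frac{\lambda}{1-\lambda}=2.2705\ldots.$$
The notation $\tilde O$ hides powers of $\log(ns/\epsilon)$ in bounds for learning, and only powers of $\log(s/\epsilon)$ in bounds for testing. Figure~\ref{Table} compares the new bounds with earlier ones.

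\begin{figure}[h!]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Task}&{\bf Queries}&{\bf Versus $1/\epsilon$}&{\bf Reference}\\ \hline\hline
Learning&$\tilde O(s/\epsilon)$, exponential time&---&\cite{BEHW}\\ \cline{2-4}
&$(s/\epsilon)^{\frac{\log\beta}{\beta}+O(1/\beta)}+\tilde O(s)$&smaller for large $\beta$&\cite{B22}\\ \cline{2-4}
&$\tilde O((s/\epsilon)^\lambda)$&smaller for $\beta>\beta^*$&Theorem~\ref{ThL}\\ \hline
Testing&$\tilde O(s/\epsilon)$, exponential time&---&\cite{B20}\\ \cline{2-4}
&$(\tilde O(s^2)/\epsilon)^{\frac{\log\beta}{\beta}+O(1/\beta)}+\tilde O(s)+O(1/\epsilon)$&$O(1/\epsilon)$ for $\beta>8.422$&\cite{BH}\\ \cline{2-4}
&$\tilde O((s/\epsilon)^\lambda)+O(1/\epsilon)$&$O(1/\epsilon)$ for $\beta>\beta^*$&Theorem~\ref{ThT}\\ \hline
\end{tabular}}
\caption{Upper bounds for $\epsilon=s^{-\beta}$ with fixed $\beta\ge2$. For learning, the third column assumes $n\le{\rm poly}(s)$.}
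\label{Table}
\end{figure}

\begin{theorem}\label{ThL}
There is a polynomial-time proper learning algorithm for $s$-sparse polynomials with
$$\tilde O\left(\left(\frac s\epsilon\right)^{\lambda}+\frac{s^{1.05}}{\sqrt\epsilon}+s^2\right)$$
queries. For $\epsilon\le s^{-2}$ this is $\tilde O((s/\epsilon)^\lambda)$.
\end{theorem}

\begin{theorem}\label{ThT}
For $\epsilon\le s^{-2}$ there is a polynomial-time testing algorithm for $s$-sparse polynomials with $\tilde O((s/\epsilon)^\lambda)+O(1/\epsilon)$ queries, independently of $n$. For $\epsilon\le s^{-2.271}$ this is $O(1/\epsilon)$.
\end{theorem}

These two theorems are our main contribution. The following lower bounds show how much room they leave.

\begin{theorem}\label{ThB} Let $n\ge s$.
\begin{enumerate}
\item\label{LB1} For $s^{-2.618}\le\epsilon\le1/200$, every learning algorithm, proper or not, makes $\Omega((s/\epsilon)^\lambda/\sqrt{\log(s/\epsilon)})$ queries.
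\item\label{LB2} For infinitely many $s$ there is an $\epsilon<s^{-2.15}$ for which every testing algorithm makes $\Omega((\log s)/\epsilon)$ queries.
\end{enumerate}
\end{theorem}

Item~\ref{LB1} follows Bshouty's method of hiding terms with negated variables~\cite{B22}. We believe that the exponent $0.694$ already occurs among the lower bounds of that paper, and we claim no novelty for this item.

\begin{corollary}
Fix $\beta>0$, and let $\epsilon=s^{-\beta}$ and $s\le n\le{\rm poly}(s)$. If $\beta>\beta^*$, then $s$-sparse polynomials are learnable with $o(1/\epsilon)$ queries. If $\beta<\beta^*$, then $s^{\Omega(1)}/\epsilon$ queries are necessary.
\end{corollary}

For testing we do not obtain the exact exponent. It lies between $2.15$ and $\beta^*$.

\subsection*{Motivation}
First, the upper and lower bounds for learning in~\cite{B22} agree only in the leading term of the exponent as $\beta\to\infty$. Theorem~\ref{ThL} gives the exact exponent on an interval of values of $\beta$, and this interval contains the point where learning becomes cheaper than checking.

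Second, the corollary identifies the limit of testing by learning for this class. A testing algorithm that beats $\beta^*$ must do so without learning the target to accuracy $O(\epsilon)$.

Finally, the proof yields an inequality that may be useful elsewhere. If a polynomial $c$ has $|c|$ monomials and $\nu$ is the product distribution with bias $1/\varphi$, then
\begin{equation}\label{golden}
\Pr_{x\sim\nu}[c(x)=1]\ \ge\ \left(\frac{\Pr_x[c(x)=1]}{|c|}\right)^{\lambda},
\end{equation}
with equality for every conjunction of literals.

\subsection{Previous Technique}
A sparse polynomial that is rarely $1$ under the uniform distribution is more often $1$ on assignments with many ones. This underlies the zero tests and learning algorithms of~\cite{B22,BM,RB}. Inequality~(\ref{golden}) is a sharp statement of this kind. Combined with Occam's razor~\cite{BEHW}, however, it gives only $\tilde O(s\cdot(s/\epsilon)^\lambda)$ queries, and our task is to remove the factor $s$.

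Schapire and Sellie~\cite{SS} learn sparse polynomials from queries and counterexamples, using a hypothesis whose monomials need not occur in the target. We use a version of their algorithm. Much smaller bounds are known when the black box returns the real sum of the monomials~\cite{EKPR}, but that oracle is stronger than ours.

Bshouty and Haddad~\cite{BH} turn a learning algorithm into a testing algorithm whose cost does not depend on $n$. They need a witness for each relevant variable, and they get the witnesses by learning with accuracy about $\epsilon/s$. Our algorithm produces witnesses directly, so we can use their reductions without this loss.

\subsection{Our Technique}
A term with $a$ negated and $b$ unnegated variables has $2^a$ monomials, uniform measure $2^{-a-b}$, and $\nu$-measure $\varphi^{-2a-b}$. Suppose that $f$ is a sum of terms on disjoint variables. After about $(s/\epsilon)^\lambda$ samples from $\nu$, each term that has not been hit has uniform measure at most $\epsilon/s$ per monomial. Together these terms have measure at most $\epsilon$. So it would suffice to learn a whole term from a single hit.

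A general polynomial has no such decomposition. Distant parts of its support can share monomials, and the part seen by $\nu$ can differ from the part seen by the uniform distribution. We replace a term by the region explored by a random walk. The walk stays on the errors of the current hypothesis and moves between the two distributions, as in simulated tempering~\cite{MP}.

After a hit, we correct the hypothesis until it predicts fresh walks from the same place. Let $c$ be the change in the hypothesis. The walk then behaves like a walk on the support of $c$. We show that, up to an error term, such a walk spends an $O(|c|^\lambda\Pr[c=1]^{1-\lambda})$ fraction of its time on the uniform side (Sections~\ref{SecM} and~\ref{SecW}). By stationarity, the average of this fraction is proportional to the error of the hypothesis.

So, while the error is large, the changes must be large in sparsity or in measure. Their total sparsity is $\tilde O(s)$ by a rank argument (Section~\ref{SecC}), and their measure is paid for by the decrease of the error. H\"older's inequality then bounds the number of samples (Section~\ref{SecL}).

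\section{Definitions and Preliminary Results}
Logarithms are in base two. We identify a point of $\{0,1\}^n$ with its set of ones, and a monomial $x^Q=\prod_{i\in Q}x_i$ with the set $Q$. A {\it true point} of a polynomial $c$ is a point where $c=1$. A {\it witness} for $i$ in $f$ is a point at which flipping coordinate $i$ changes $f$. Put
$$p=1/\varphi,\qquad \gamma=1/\lambda=1.44042\ldots,\qquad \tau=2p-1=0.23606\ldots.$$
Then $1-p=p^2$, $p^\gamma=1/2$ and $1-\tau=2p^2$. Let $\mu$ be the uniform distribution and let $\nu$ make each coordinate $1$ independently with probability $p$. We write $\mu(c)=\Pr_{x\sim\mu}[c(x)=1]$ and
$$R(c)=|c|^\lambda\mu(c)^{1-\lambda}.$$

An {\it up-proposal} from $z$ changes each $0$ to $1$ independently with probability $\tau$. Let $U(z,x)$ be the probability that the result is $x$. A {\it down-proposal} from $x$ keeps each $1$ independently with probability $1/(2p)$. Let $D(x,z)$ be the probability that the result is $z$. Checking one coordinate gives
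\begin{equation}\label{rev}
\mu(z)U(z,x)=\nu(x)D(x,z).
\end{equation}

For inductions on $n$, let $c_0$ and $c_1$ be the restrictions of $c$ to $x_1=0$ and $x_1=1$, so that $c=c_0+x_1(c_0+c_1)$. Let $c_*$ be the sparser of $c_0$ and $c_0+c_1$. The following facts are immediate.
\begin{enumerate}
\item[(S1)] $|c_1|\le|c|$, \ $|c_*|\le|c|/2$, and $|c_0|+|c_*|\le|c|$.
\item[(S2)] If $c_0(y)=1$ and $c_1(y)=0$, then $c_*(y)=1$.
\item[(S3)] If $c_*(y)=1$, then $c(\xi(y),y)=1$ for some bit $\xi(y)$.
\end{enumerate}

The next lemma is due to Karpinski and Luby~\cite{KL}.
\begin{lemma}\label{KLlem}
If $c(0^n)=1$, then $\mu(c)\ge1/|c|$.
\end{lemma}
\begin{proof}
Use induction on $n$. If $c_1(0^{n-1})=1$, then $\mu(c_0)$ and $\mu(c_1)$ are both at least $1/|c|$. Otherwise (S1)--(S3) give $\mu(c)\ge\mu(c_*)/2\ge1/|c|$.\qed
\end{proof}

\begin{lemma}\label{noise}
Let $c(y)=1$, and obtain $y'$ by flipping each coordinate of $y$ independently with probability $\delta\le1/2$. Then $\Pr[c(y')=1]\ge1/W$, where
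$$W=\sum_{Q}(1+2\delta)^{|Q\cap y|}(2\delta)^{|Q\setminus y|}$$
and $Q$ ranges over the monomials of $c$.
\end{lemma}
\begin{proof}
The polynomial $c(y+u)$ in the variables $u$ has constant term $1$. Keep each $u_i$ with probability $2\delta$ and set the others to zero. The expected number of surviving monomials is at most $W$. Now give the kept variables uniform values, and apply Lemma~\ref{KLlem} and Jensen's inequality.\qed
\end{proof}

The following inequalities are proved in Appendix~\ref{App}.
\begin{lemma}\label{ineq}
For all $A,B\ge0$:
\begin{enumerate}
\item[(I1)] $B+A^{1-\tau}B^\tau\le(pA^\lambda+B^\lambda)^\gamma$.
\item[(I2)] $A^{1-\tau}B^\tau\le A/2+0.94B$.
\item[(I3)] If $0\le t\le0.15$, then $1.94t^\gamma+\frac14+\frac14(1+t)^\gamma\le(p+t)^\gamma$.
\item[(I4)] If $t\ge0.15$ and $\alpha=p(p+t)^{\gamma-1}$, then $(1-\alpha)(1+t)^\gamma\le\alpha$.
\end{enumerate}
\end{lemma}

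\section{Moving to the Biased Distribution}\label{SecM}
In this section we move each true point of $c$ to a random true point above it. The move is not much more concentrated than an up-proposal, and its endpoints are well spread under $\nu$. For $c=1$ the statement is a strong data processing inequality of the kind studied by Ahlswede and G\'acs~\cite{AG}.

\begin{lemma}\label{move}
Let $c$ be a polynomial and $F:\{0,1\}^n\to(0,\infty)$. For each true point $z$ of $c$ there is a distribution $P_z$ on the true points of $c$ such that:
\begin{enumerate}
\item\label{M1} $P_z(x)\le|c|^{1.1}\,U(z,x)$ for all $x$.
\item\label{M2} $\E_\mu[H]\le|c|\,(\E_\nu[F])^\gamma$, where $H(z)=\exp(\gamma\,\E_{x\sim P_z}[\ln F(x)])$ on true points and $H=0$ elsewhere.
\end{enumerate}
\end{lemma}
Letting $F$ tend to the indicator of the true points gives~(\ref{golden}).

\begin{proof}
Use induction on $n$. The cases $n=0$ and $c=0$ are trivial. Let $F_0$ and $F_1$ be the restrictions of $F$, and scale $F$ so that $\E_\nu[F_0]=1$. Put $t=\E_\nu[F_1]$ and $S=|c|$. Apply the induction hypothesis to $(c_0,F_0)$, $(c_1,F_1)$ and $(c_*,F_0+F_1)$. This gives distributions $P^0_y,P^1_y,P^*_y$ and functions $H_0,H_1,H_*$ with
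$$\E[H_0]\le|c_0|,\qquad \E[H_1]\le St^\gamma,\qquad \E[H_*]\le|c_*|(1+t)^\gamma.$$
Let $\pi\in[\tau,1/2]$ be a number, chosen below, that depends only on $t$. For a true point $z=(z_1,y)$, sample from $P_z$ as follows.
\begin{itemize}
\item If $z_1=1$, output $(1,y')$ with $y'\sim P^1_y$.
\item If $z_1=0$ and $c_1(y)=1$, then with probability $\tau$ output $(1,y')$ with $y'\sim P^1_y$. Otherwise output $(0,y')$ with $y'\sim P^0_y$.
\item If $z_1=0$ and $c_1(y)=0$, then with probability $\pi$ output $(\xi(y'),y')$ with $y'\sim P^*_y$. Otherwise output $(0,y')$ with $y'\sim P^0_y$.
\end{itemize}
The third rule is well defined by (S2) and (S3).

Item~\ref{M1} is immediate for the first two rules. For the third rule, (S1) and $2^{-2.1}<\tau\le\pi\le1/2$ give
\begin{align*}
P_z(1,y')&\le\tfrac12(S/2)^{1.1}U(y,y')\le S^{1.1}\tau\,U(y,y'),\\
P_z(0,y')&\le(1-\pi)(|c_0|^{1.1}+|c_*|^{1.1})U(y,y')\le S^{1.1}(1-\tau)U(y,y').
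\end{align*}

For item~\ref{M2}, let $\Sigma(y)=H(0,y)+H(1,y)$. By construction,
$$\Sigma=H_1+H_0^{1-\tau}H_1^\tau\ \mbox{ where }c_1=1,\qquad \Sigma\le H_0^{1-\pi}H_*^\pi\ \mbox{ where }c_1=0.$$
Since $(\E_\nu[F])^\gamma=(p^2+pt)^\gamma=(p+t)^\gamma/2$, we must show that $\E[\Sigma]\le S(p+t)^\gamma$. Each of the following cases uses the weighted AM--GM inequality and (S1).

\smallskip\noindent
{\bf Case I.} $t\le0.15$. Take $\pi=1/2$. By (I2), $\Sigma\le1.94H_1+H_0/2+H_*/2$. Hence
$$\E[\Sigma]\le S\left(1.94t^\gamma+\tfrac14+\tfrac14(1+t)^\gamma\right),$$
and (I3) applies.

\smallskip\noindent
{\bf Case II.} $0.15<t\le1$. The number $\alpha=p(p+t)^{\gamma-1}$ lies in $[1/2,1-\tau]$. Take $\pi=1-\alpha$ and $\alpha'=(1+p/t)^{\gamma-1}$. By (I1) and convexity of $u^\gamma$,
$$H_1+H_0^{1-\tau}H_1^\tau\le\left(p\cdot H_0^\lambda+t\cdot\frac{H_1^\lambda}{t}\right)^\gamma\le\alpha H_0+\alpha'H_1.$$
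So $\Sigma\le\alpha H_0+\alpha'H_1+(1-\alpha)H_*$ everywhere. By (I4),
$$\E[\Sigma]\le\alpha(|c_0|+|c_*|)+\alpha'St^\gamma\le S(\alpha+\alpha't^\gamma)=S(p+t)^\gamma.$$

\noindent
{\bf Case III.} $t>1$. Take $\pi=\tau$. Then
$$\Sigma\le H_1+t^{\gamma\tau}\left((1-\tau)H_0+\tau t^{-\gamma}(H_1+H_*)\right).$$
Since $\tau(1+1/t)^\gamma<3\tau<1-\tau$, we get $\E[\Sigma]\le S(t^\gamma+t^{\gamma\tau})$. Now apply (I1) with $A=1$ and $B=t^\gamma$.\qed
\end{proof}

\section{The Walk}\label{SecW}
The {\it walk on $c$} has two states for each true point of $c$, a {\it low} state and a {\it high} state. In a low state it makes an up-proposal, and moves to the proposed point as a high state if that point is true. In a high state it makes a down-proposal, and moves to the proposed point as a low state if that point is true. Otherwise it stays where it is.

Give a low state $z$ weight $\omega(z)=\mu(z)$ and a high state $x$ weight $\omega(x)=\nu(x)$. By~(\ref{rev}) the walk is reversible with respect to $\omega$, with edge weights $\omega(z,x)=\omega(x,z)=\mu(z)U(z,x)$. A walk of {\it length} $T\ge2$ consists of states $v_0,\ldots,v_{T-1}$. Its {\it low count} is the number of indices $j$ for which $v_j$ is low.

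\begin{lemma}\label{walk}
From any starting state, the expected low count of a walk of length $T$ on $c$ is
$$O\left(T\,R(c)+|c|^{1.1}\log^2(nT)\right).$$
\end{lemma}
\begin{proof}
Let $S=|c|$ and $\theta=1/T$. Continue the walk forever and put
$$\psi(v)=\frac{\theta}{\omega(v)}\sum_{j\ge0}(1-\theta)^j\,\Pr[v_j=v].$$
Then $\omega\psi$ is a probability distribution on the states. Below, $z$ denotes a low state and $x$ a high state. The expected low count is at most $4T\sum_z\mu(z)\psi(z)$.

We first bound the flow across a level set, as in the analysis of PageRank by Andersen and Chung~\cite{AC}. The distribution $\omega\psi$ is a mixture of the starting state, with weight $\theta$, and one step from $\omega\psi$, with weight $1-\theta$. Summing this identity over $\{\psi>t\}$ gives, for every $t$,
\begin{equation}\label{flow}
\sum_{\psi(u)>t\ge\psi(v)}\omega(u,v)(\psi(u)-\psi(v))\le\frac{\theta}{1-\theta}\le2\theta.
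\end{equation}

Let $r=\lceil6\log T\rceil+22$. Define $t_i=2^i$ for $0\le i\le r$ and $t_{i+1}=t_i^{1.05}$ for $i\ge r$. Then $t_{i+1}\ge2t_i$ for all $i$. Call $(z,x)$ {\it steep} if $\psi(x)\le t_i$ and $\psi(z)>t_{i+1}$ for some $i$. A steep pair has $\psi(z)\le2(\psi(z)-\psi(x))$. Since $\psi(z)\le2^n$, only $O(\log(nT))$ values of $i$ occur. By~(\ref{flow}),
\begin{equation}\label{steep}
\sum_{(z,x)\ {\rm steep}}\mu(z)U(z,x)\psi(z)=O(\theta\log(nT)).
\end{equation}

Apply Lemma~\ref{move} with $F(x)=1+\psi(x)$ on true points, viewed as high states, and $F=1$ elsewhere. Then $\E_\nu[F]\le2$, so $\E_\mu[H]\le2^\gamma S$. Call $z$ {\it bad} if $(z,x)$ is steep with probability more than $1/r$ for $x\sim P_z$. By~(\ref{steep}) and item~\ref{M1} of Lemma~\ref{move},
\begin{equation}\label{bad}
\sum_{z\ {\rm bad}}\mu(z)\psi(z)=O(\theta S^{1.1}\log^2(nT)).
\end{equation}

We claim that every other $z$ satisfies $\psi(z)\le8H(z)^\lambda+\theta H(z)$. This is clear if $\psi(z)\le2$, because $H(z)\ge1$. Otherwise choose $i$ with $t_{i+1}<\psi(z)\le t_{i+2}$. We have $F\ge1$ everywhere, and $F(x)>t_i$ when $(z,x)$ is not steep. Therefore $H(z)^\lambda\ge t_i^{1-1/r}$.
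\begin{itemize}
\item If $i+2\le r$, then $H(z)^\lambda\ge t_i/2\ge\psi(z)/8$.
\item If $i+2>r$, then $T^6\le\psi(z)\le t_i^{1.1025}$, and $H(z)\ge t_i^{0.95\gamma}\ge\psi(z)^{1.2}\ge T\psi(z)$.
\end{itemize}
This proves the claim. By H\"older's inequality, $\E_\mu[H^\lambda]\le(2^\gamma S)^\lambda\mu(c)^{1-\lambda}=2R(c)$. So the states that are not bad contribute at most $16R(c)+3\theta S$ to $\sum_z\mu(z)\psi(z)$. Adding~(\ref{bad}) proves the lemma.\qed
\end{proof}

\section{Correcting the Hypothesis}\label{SecC}
In this section and the next, $f$ is an $s$-sparse polynomial. For a large constant $C_0$, let
$$L=\lceil\log(ns/\epsilon)\rceil+C_0,\qquad d=L^4,\qquad w=L^6,\qquad N=(w+1)s.$$

The algorithm keeps a family $\cS$ of subsets of $[n]$, initially empty. Its hypothesis $h_\cS$ is the polynomial with monomials in $\cS$ that agrees with $f$ on $\cS$. This polynomial exists and is unique because the inclusion matrix of $\cS$ is unitriangular. A {\it counterexample} is a point where $h_\cS\ne f$. The family is {\it stable} if no intersection of two of its members is a counterexample.

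Algorithm~\ref{Fix} takes a stable family and a counterexample, and produces a larger stable family. Its last loop, and the bound on $|\cS|$ below, follow Schapire and Sellie~\cite{SS}. We add a first loop that shortens the counterexample, and a bound on how far the hypothesis moves.

\begin{algorithm}
\caption{Fix$(y)$}\label{Fix}
\begin{algorithmic}[1]
\WHILE{$|y|>w$}
\STATE\label{shrink} Draw $sL^2$ subsets of $y$, each by deleting every element independently with probability $1/d$. Replace $y$ by one that is a counterexample of size at most $(1-1/(2d))|y|$. If there is none, Abort.
\ENDWHILE
\STATE\label{wit} While some $y\setminus\{i\}$ with $i\in y$ is a counterexample, replace $y$ by it.
\LOOP
\STATE\label{desc} While some $A\cap B$ with $A,B\in\cS\cup\{y\}$ is a counterexample of size less than $|y|$, replace $y$ by it.
\STATE Add $y$ to $\cS$ and recompute $h_\cS$.
\STATE If $\cS$ is stable, return. Otherwise let $y$ be a counterexample $A\cap B$ with $A,B\in\cS$.
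\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{fixlem}
Any sequence of calls to Fix has the following properties.
\begin{enumerate}
\item\label{F1} $|\cS|\le N$. Hence at most $N$ calls are completed, and all the calls together make $\tilde O(s^2)$ queries.
\item\label{F2} If $\cS\subseteq\cS'$ are stable, then $|h_\cS|\le s$ and $|h_\cS+h_{\cS'}|\le2|\cS'\setminus\cS|$.
\item\label{F3} For every variable of $h_\cS$, a witness in $f$ has been found.
\item\label{F4} If the argument $y$ contains no monomial of $f+h_\cS$ of degree more than $d$, then the call aborts with probability $2^{-\Omega(L^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a polynomial $c$, let $c[\cS]$ be the matrix $(c(A\cap B))_{A,B\in\cS}$ over $F_2$. It is the sum of $\chi_Q\chi_Q^\top$ over the monomials $Q$ of $c$, where $\chi_Q$ indicates the members of $\cS$ that contain $Q$. The vectors $\chi_Q$ with $Q\in\cS$ are linearly independent. So
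\begin{equation}\label{rank}
{\rm rank}\ c[\cS]\le|c|,\ \mbox{ with equality if all monomials of $c$ are in $\cS$.}
\end{equation}

Suppose that a set $y$ of size $j$ is about to be added. It is a counterexample, so $y\notin\cS$. Let $\cS_j$ consist of the members of size at most $j$, and let $h_j$ be the part of $h_\cS$ of degree at most $j$. Distinct members of $\cS_j\cup\{y\}$ meet in fewer than $j$ elements. By step~\ref{desc},
$$f[\cS_j]=h_j[\cS_j]\qquad\mbox{and}\qquad f[\cS_j\cup\{y\}]=(h_j+x^y)[\cS_j\cup\{y\}].$$
By~(\ref{rank}), adding $y$ raises the rank of $f[\cS_j]$ by one. This rank never decreases and is at most $s$. So at most $s$ sets of each size $j\le w$ are ever added. Each insertion costs $O(wN)$ queries, and steps~1--\ref{wit} cost $\tilde O(s)$ queries per call. This proves item~\ref{F1}.

If $\cS$ is stable, then $|h_\cS|={\rm rank}\ f[\cS]\le s$. Write $h_\cS+h_{\cS'}=c'+c''$, where the monomials of $c'$ are in $\cS$ and those of $c''$ are in $\cS'\setminus\cS$. Stability of both families gives $c'[\cS]=c''[\cS]$. By~(\ref{rank}), $|c'|\le|c''|\le|\cS'\setminus\cS|$. This proves item~\ref{F2}.

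A variable $i$ first enters $\cS$ through a set $y$ produced by step~\ref{wit}. At that time $h_\cS$ does not depend on $i$, and $f+h_\cS$ differs at $y$ and $y\setminus\{i\}$. So $y$ is a witness for $i$, which proves item~\ref{F3}.

For item~\ref{F4}, set the variables outside $y$ to zero and apply Lemma~\ref{noise} to $f+h_\cS$. A subset drawn in step~\ref{shrink} is a counterexample with probability at least $1/(2e^2s)$. Since $|y|>L^2d$, it is too large with probability at most $e^{-L^2/8}$. Each subset therefore succeeds with probability at least $1/(16s)$, and step~\ref{shrink} is executed at most $2dL$ times.\qed
\end{proof}

\section{The Learning Algorithm}\label{SecL}
Let
$$T=\left\lceil64s+\frac{s^{0.05}}{\sqrt\epsilon}\right\rceil,\qquad m=\left\lceil L^4\left(\left(\frac N\epsilon\right)^\lambda+\frac{N^{1.1}}{T\epsilon}\right)\right\rceil.$$
We need one more procedure. For a true point $z$ of $g$, Shake$(g,z)$ repeats the following $T$ times and returns the final point: propose to flip each coordinate independently with probability $L^{-2}$, and accept the proposal if it is a true point of $g$. This is a symmetric Markov kernel on the true points. It keeps repeated walks from one place out of the long monomials that Fix may create there.

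\begin{algorithm}
\caption{Learning algorithm for $s$-sparse polynomials}\label{Learn}
\begin{algorithmic}[1]
\FOR{$m$ rounds}
\STATE Let $h=h_\cS$ and $g=f+h$. Both stay fixed during the round.
\STATE With equal probability, draw a low $v\sim\mu$ or a high $v\sim\nu$. If $g(v)=0$, end the round.
\STATE Run a walk of length $T$ on $g$ from $v$. If it has low positions, choose one uniformly, let $z$ be its point, and let the {\it anchor} be $u={\rm Shake}(g,z)$.
\STATE Call Fix$(v)$.
\REPEAT
\STATE\label{ta} Draw $\lceil N/\epsilon\rceil$ uniform points. Query the first one, if any, at which $h_\cS\ne h$.
\STATE\label{tb} If there is an anchor, run Shake$(g,u)$. If Shake accepted at least one proposal, run a walk of length $T$ on $g$ from its output, taken as a low state.
\STATE If a point queried in steps~\ref{ta}--\ref{tb} is a counterexample to $h_\cS$, call Fix on one such point.
\UNTIL{$L^2$ consecutive iterations have found no counterexample}
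\ENDFOR
\STATE Output $h_\cS$.
\end{algorithmic}
\end{algorithm}

The learning algorithm is Algorithm~\ref{Learn}. Every evaluation of $g$ is made by a query to $f$. One execution of steps~\ref{ta}--\ref{tb} is a {\it trial}, and it is {\it clean} if it finds no counterexample. Given $h$ and the anchor, a hypothesis is {\it reliable} if a trial with it is clean with probability at least $11/12$. A round {\it fails} if Fix aborts or if the repeat loop ends with an unreliable hypothesis.

The {\it change} of a round is the polynomial $c=h+h_\cS$ at its end. Note that the counterexamples to $h+c$ are exactly the points where $c\ne g$.

\begin{lemma}\label{fail}
Given any outcome of the earlier rounds, a round fails with probability $2^{-\Omega(L^2)}$.
\end{lemma}
\begin{proof}
At most $N$ hypotheses are tried, and an unreliable one passes $L^2$ trials with probability at most $(11/12)^{L^2}$. It remains to check the assumption of item~\ref{F4} of Lemma~\ref{fixlem}.

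Fix the hypothesis at the start of a trial and a monomial $Q$ of $f+h_\cS$ with $|Q|>d$. Consider a uniform point, a proposal of Shake, or a down-proposal in this trial. Given the past, its coordinates are independent and each is zero with probability at least $L^{-2}$. So, except with probability $2^{-\Omega(L^2)}$, it has at least $L^2/2$ zeros in $Q$. Every up-proposal of the trial is made from such a point, and fills that many zeros with probability at most $\tau^{L^2/2}$. The point $v$ is handled like a uniform point. A union bound over $2s$ monomials and $2^{O(L)}$ points completes the proof.\qed
\end{proof}

\begin{lemma}\label{progress}
Suppose that a round starts with $\mu(g)>\epsilon$. Let $Y=0$ if the round fails, and otherwise let
$$Y=\frac{R(c)+|c|^{1.1}/T}{\mu(g)},$$
where $c$ is its change. Then $\E[Y]=\Omega(1/L^2)$.
\end{lemma}
\begin{proof}
Call a true point $u$ of $g$ {\it mobile} if Shake$(g,u)$ accepts some proposal with probability at least $11/12$. Consider the sum $W$ of Lemma~\ref{noise} for $g$ at $u$, with $\delta=L^{-2}$. Monomials of degree at most $L^2$ contribute at most $2e^2s$. For a uniform $u\in\{0,1\}^n$, the other monomials contribute at most $2s(1/2+2\delta)^{L^2}$ in expectation. So $W\le16s$ outside a set of measure $2^{-\Omega(L^2)}$. Since $T\ge64s$, the mobile points have measure at least $\mu(g)/2$.

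For a true point $u$, draw $z={\rm Shake}(g,u)$, and let $X$ and $X'$ be the low counts of two independent walks of length $T$ on $g$ from the low state $z$. Let $M(u)\in[1,T]$ be the least integer with $\Pr[X\le M(u)]\ge2/3$. Then
\begin{equation}\label{quant}
\Pr[X\ge M(u)]\ge\tfrac13\qquad\mbox{and}\qquad\Pr[X+X'\le2M(u)]\ge\tfrac13.
\end{equation}

\noindent{\it Claim 1. The anchor is $u$ with probability at least $T\mu(u)/(12M(u))$.}

Each state $v$ starts the first walk of the round with probability $\omega(v)/2$. By stationarity, position $j$ of that walk is the low state $z$ with probability $\mu(z)/2$. Given this event, by reversibility, the parts before and after position $j$ are independent walks from $z$. Extend both to length $T$ and call their low counts $X$ and $X'$. Position $j$ is then chosen with probability at least $\E[1/(X+X')\mid z]$. Sum over $j$ and $z$ and use the symmetry of Shake. The anchor is $u$ with probability at least $\frac T2\mu(u)\,\E[1/(X+X')]$, where now $z={\rm Shake}(g,u)$. The claim follows from~(\ref{quant}).

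\smallskip\noindent{\it Claim 2. If the anchor $u$ is mobile and $h+c$ is reliable, then $M(u)=O(TR(c)+L^2|c|^{1.1})$.}

Fix $u$ and $c$ and consider a new trial. With probability at least $1/3-1/12-1/12=1/6$, the trial runs a walk, is clean, and has low count at least $M(u)$. In such a trial, $g=c$ at the starting point of the walk and at all its proposals. So the walk coincides with the walk on $c$ that uses the same start and the same random choices. Therefore $M(u)/6$ is at most the largest expected low count of a walk on $c$, and Lemma~\ref{walk} gives the claim.

\smallskip
Let $M=M(u)$ if the round has a mobile anchor $u$, and $M=0$ otherwise. By Claim~1, $\E[M]\ge T\mu(g)/24$. By Lemma~\ref{fail}, failed rounds contribute at most $T2^{-\Omega(L^2)}\le T\mu(g)/48$ to this expectation. If the round does not fail, Claim~2 gives $M=O(L^2T\mu(g)Y)$. The lemma follows.\qed
\end{proof}

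\noindent{\it Proof of Theorem~\ref{ThL}.}
We show that the output has error at most $2\epsilon$, except with an arbitrarily small constant probability. The theorem then follows by halving $\epsilon$. The output is $s$-sparse by Lemma~\ref{fixlem}.

\smallskip\noindent
{\bf Correctness}: Let $\mu_i$ be the error at the start of round $i$, and let $c_i$ be the change of that round. Suppose that the round does not fail. If $\mu(c_i)\ge\epsilon/N$, then step~\ref{ta} finds a uniform true point of $c_i$ with probability at least $1/2$. By reliability, $g=0$ on at most a sixth of those points. Hence
\begin{equation}\label{drop}
\mu_{i+1}\le\mu_i-\tfrac23\mu(c_i).
\end{equation}
At most $N$ rounds have $c_i\ne0$. So the changes of measure less than $\epsilon/N$ have total measure at most $\epsilon$. In particular, if no round fails and the error ever drops to $\epsilon$, then the final error is at most $2\epsilon$.

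Call round $i$ {\it active} if no earlier round failed and $\mu_1,\ldots,\mu_i>\epsilon$. All sums below are over the active rounds that do not fail. We claim that
$$\sum_i\frac{\mu(c_i)}{\mu_i}=O(L).$$
The changes of measure less than $\epsilon/N$ contribute at most $1$, and together they raise $\ln\mu_i$ by at most $1$. By~(\ref{drop}), any other change contributes at most $3/2$, and lowers $\ln\mu_i$ by at least two thirds of its contribution. In active rounds $\ln\epsilon<\ln\mu_i\le0$, so the claim follows.

By Lemma~\ref{fixlem}, $\sum_i|c_i|\le2N$. Let $Y_i$ be the variable of Lemma~\ref{progress} for round $i$. H\"older's inequality gives
$$\sum_iY_i\le\left(\frac{2N}{\epsilon}\right)^\lambda\left(\sum_i\frac{\mu(c_i)}{\mu_i}\right)^{1-\lambda}+\frac{(2N)^{1.1}}{T\epsilon}=O\left(\frac m{L^3}\right).$$
By Lemma~\ref{progress}, the expected number of active rounds is $O(m/L)$. So all $m$ rounds are active with probability $O(1/L)$. By Lemma~\ref{fail}, some round fails with probability $m2^{-\Omega(L^2)}$. Both probabilities are small when $C_0$ is large.

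\smallskip\noindent
{\bf Query Complexity}: Each round makes one initial query. A round that continues calls Fix, so there are at most $N+1$ such rounds and $O(NL^2)$ trials. Apart from the calls to Fix, each of these costs $O(T)$ queries. The total is
$$m+O(NL^2T)+\tilde O(s^2)=\tilde O\left((s/\epsilon)^\lambda+s^{1.05}/\sqrt\epsilon+s^2\right).$$
Since $3\lambda>2.05$ and $\lambda>1/2$, the first term dominates for $\epsilon\le s^{-2}$. Every step takes time polynomial in $n$, $s$ and $1/\epsilon$.\qed

\section{The Testing Algorithm}
Let $C$ be the class of $s$-sparse polynomials, and let $C_K$ consist of its members with at most $K$ relevant variables. Both classes are closed under permuting variables and under fixing variables to constants.

A {\it relevant coordinates verifier}~\cite{BH} for $C_K$ is given access to $f\in C_K$. Except with a small constant probability, it returns a set $V$ and a witness for every $i\in V$, such that rerandomizing the coordinates outside $V$ at a uniform point changes $f$ with probability at most $\epsilon$.

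We use the following reductions of Bshouty and Haddad. The first is from \cite[Section~3 and Appendix~B]{BH}. The second combines \cite[Section~7 and Appendix~D]{BH}, with their parameter $\alpha$ a small constant and $k=K$.

\begin{lemma}[\cite{BH}]\label{red}
There is $K=O(s^2\log^2(s/\epsilon))$ for which the following hold, by polynomial-time reductions.
\begin{enumerate}
\item If $C_K$ is testable at distance $\epsilon/2$ with $q$ queries, then $C$ is testable at distance $\epsilon$ with $q+O(1/\epsilon)$ queries.
\item Suppose that $C_K$ has a relevant coordinates verifier with $q_1(n,\epsilon)$ queries, and that its members on $K$ variables are testable with $q_2(\epsilon)$ queries. Then, for every $\epsilon'$, the class $C_K$ is testable at distance $\epsilon'$ with
$$q_1(O(K^2),\Omega(\epsilon'))+q_2(\epsilon'/4)+O(K\log^2(K/\epsilon')+1/\epsilon')$$
queries.
\end{enumerate}
\end{lemma}

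\noindent{\it Proof of Theorem~\ref{ThT}.}
For the verifier, learn $f$ with accuracy $\epsilon/2$ and return the variables of the hypothesis $h$, with the witnesses from Lemma~\ref{fixlem}. Rerandomizing the other coordinates does not change $h$, so it changes $f$ with probability at most $\epsilon$.

On $K$ variables, test by learning~\cite{GGR}. Run the learning algorithm with accuracy $\epsilon/4$. Reject if it aborts, exceeds its bounds, or outputs more than $s$ monomials. Otherwise use $O(1/\epsilon)$ uniform points to distinguish distance at most $\epsilon/4$ from distance at least $\epsilon$ between $f$ and the output.

In Lemma~\ref{red}, both procedures run on ${\rm poly}(s/\epsilon)$ variables. So the total is $\tilde O((s/\epsilon)^\lambda)+O(1/\epsilon)$ queries for $\epsilon\le s^{-2}$. If $\epsilon\le s^{-\beta}$ for a fixed $\beta>\beta^*$, then $(s/\epsilon)^\lambda\le\epsilon^{-\lambda(1+1/\beta)}$, and this exponent is less than $1$.\qed

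\section{Lower Bounds}
Fix disjoint blocks of $a+b$ variables. In block $i$, choose a uniformly random set $Z_i$ of $a$ variables, let $P_i$ be the other $b$ variables, and put
$$T_i=\prod_{l\in P_i}x_l\prod_{l\in Z_i}(1+x_l).$$
This term has $2^a$ monomials, and there are $B=\binom{a+b}{a}$ candidates for it. Our targets are sums of such terms, chosen independently.

We strengthen the black box so that it returns the value of every term of the sum. A query tries at most one candidate in each block. A term is {\it found} when some query satisfies it. By Yao's principle, it suffices to consider deterministic algorithms.

\subsection{Learning}
\noindent{\it Proof of item~\ref{LB1} of Theorem~\ref{ThB}.}
We may assume that $s$ is large. Let
$$\Delta=\lfloor\log(s/\epsilon)\rfloor-4,\quad a=\lfloor\Delta/(2+\varphi)\rfloor,\quad b=\Delta-2a,\quad K=\lfloor s/2^a\rfloor.$$
Since $s/\epsilon\le s^{2+\varphi}$, we have $K\ge1$. Also $8\epsilon\le K2^{-a-b}\le32\epsilon$ and $K(a+b)\le s\le n$. Since $a=(1-p)(a+b)+O(1)$, Stirling's formula gives $Bp^b(1-p)^a=\Omega(1/\sqrt\Delta)$. Thus $B=\Omega(\varphi^\Delta/\sqrt\Delta)$, and it suffices to rule out $B/10$ queries.

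The target is $T_1+\cdots+T_K$. With $B/10$ queries, each term is found with probability at most $1/10$. So, with probability at least $4/5$, more than $K/2$ terms are not found. Given such a transcript, these terms are independent and uniform over their untried candidates.

Take two independent completions of the transcript. By Markov's inequality, except with probability $4/B$, they differ in some number $k>K/4$ of blocks. Their distance is then at least $k2^{1-a-b}(1-64\epsilon)>2\epsilon$. So a fixed output is within $\epsilon$ of a random completion with probability at most $2/\sqrt B$. The success probability is at most $1/5+2/\sqrt B<2/3$.\qed

\subsection{Testing}
For a large integer $j$, let $a=3j$, $b=4j$, and
$$k=\lceil j2^{7j}/B\rceil,\qquad s=k^22^a,\qquad \epsilon=k2^{-7j}/500.$$
We use $2k^2$ blocks. As $j\to\infty$, the ratio $(\log B)/j$ tends to $7\log7-3\log3-8=6.89659\ldots$, and $(\log k)/j$ tends to $0.10340\ldots$. Hence $\log(1/\epsilon)/\log s$ tends to $2.1506\ldots$. Also $B\ge j/(500\epsilon)=\Omega((\log s)/\epsilon)$.

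\begin{lemma}\label{far}
A sum $f$ of at least $k^2+k$ of the terms $T_i$ is at distance at least $\epsilon$ from every $s$-sparse polynomial $h$.
\end{lemma}
\begin{proof}
Let $g=f+h$. Call a monomial of $g$ {\it removed} if it belongs to $f$, and {\it added} otherwise. The removed monomials outnumber the added ones by $|f|-|h|\ge k2^a$.

A removed monomial has the form $P_i\cup A$ with $A\subseteq Z_i$. Discard it if $|A|<a/10$. This discards at most $2k^22^{0.47a}=o(2^a)$ monomials. Discard it also if some added monomial $Q$ lies inside block $i$ and has $Q\cap Z_i=A$. Each such $Q$ accounts for at most one further monomial. So at least $J+k2^{a-1}$ pairs $(i,A)$ remain, where $J$ counts the added monomials that do not lie inside a block.

For a remaining pair, set the variables of $P_i$ to $1$ in $g$. Let $g_{i,A}$ be the coefficient of $x^A$, which is a polynomial in the variables outside block $i$. It has constant term $1$. Its other monomials come from the $J$ added monomials, namely from those $Q$ with $Q\cap Z_i=A$.

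A monomial $Q$ of degree at most $12j$ contributes to at most $40$ pairs. So at least half of the remaining pairs receive at most $80$ such contributions. A monomial of larger degree has more than $5j$ variables outside block $i$, and all these together change $\mu(g_{i,A})$ by at most $s2^{-5j}=o(1)$. By Lemma~\ref{KLlem}, at least $k2^{a-2}$ pairs have $\mu(g_{i,A})\ge1/100$. They involve at least $k/4$ blocks.

Whenever $g_{i,A}=1$, some assignment to $Z_i$ makes $g=1$ with $x^{P_i}=1$. So $\mu(g\cdot x^{P_i})\ge2^{-7j}/100$ for each of these blocks. Two different events $x^{P_i}=1$ intersect in measure $2^{-8j}$. Inclusion--exclusion over $\lceil k/4\rceil$ blocks gives
$$\mu(g)\ge\frac{k2^{-7j}}{400}-k^22^{-8j}\ge\epsilon.$$
This proves the lemma.\qed
\end{proof}

\noindent{\it Proof of item~\ref{LB2} of Theorem~\ref{ThB}.}
Include each of the $2k^2$ terms independently with probability $\rho=1/2\pm4/k$. The number of included terms has mean $k^2\pm8k$ and variance at most $k^2/2$. By Chebyshev's inequality and Lemma~\ref{far}, with probability at least $0.98$ the sum is $s$-sparse for the minus sign and $\epsilon$-far from the class for the plus sign.

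Suppose that the algorithm makes $\zeta B$ queries, where $\zeta\le1/2$. For each block, independently and in advance, mark one of the numbers $1,\ldots,\zeta B$, each with probability $\rho/B$, or else mark none. Answer that the term of a block is found when the number of distinct candidates tried in that block reaches its mark. This simulates the transcript exactly.

For one block, the Kullback--Leibler divergence between the marks under the two values of $\rho$ is $O(\zeta/k^2)$. The total divergence is $O(\zeta)$. By Pinsker's inequality, for a small constant $\zeta$ the two acceptance probabilities differ by less than $0.1$. A testing algorithm must separate them by more than $0.29$. Hence it makes $\Omega(B)=\Omega((\log s)/\epsilon)$ queries.\qed

\appendix
\section{Elementary Inequalities}\label{App}
Here we prove Lemma~\ref{ineq}.

\smallskip\noindent{\bf (I1).}
The case $B=0$ is trivial. Otherwise put $u=(A/B)^\lambda$ and $\kappa=\gamma(1-\tau)=1.100\ldots$. We must show that
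$$\Phi(u)=(1+pu)^\gamma-1-u^\kappa\ge0.$$
Since $1+p=\varphi$ and $\varphi^\gamma=2$, we have $\Phi(0)=\Phi(1)=0$ and $\Phi'(1)=2\gamma p^2-\kappa=0$. Since $1<\kappa<\gamma<2$, the ratio $u^{2-\kappa}/(1+pu)^{2-\gamma}$ increases from $0$ to $\infty$. So $\Phi''$ has a single zero $u_0$, where it changes from negative to positive. By Rolle's theorem, $u_0<1$.

On $[u_0,\infty)$ the function $\Phi$ is convex with a double zero at $1$, so it is nonnegative. On $[0,u_0]$ it is concave with nonnegative end values.

\smallskip\noindent{\bf (I2).}
By the weighted AM--GM inequality,
$$A^{1-\tau}B^\tau\le A/2+\tau(2-2\tau)^{(1-\tau)/\tau}B.$$
The coefficient of $B$ is $0.9305\ldots$.

\smallskip\noindent{\bf (I3).}
The right side minus the left side is concave in $t$, because $(p+t)^{\gamma-2}\le t^{\gamma-2}$. It vanishes at $t=0$. At $t=0.15$ the right side exceeds $0.683$ and the left side is less than $0.682$.

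\smallskip\noindent{\bf (I4).}
We must show that
$$\Psi(t)=p(p+t)^{\gamma-1}\cdot\left(1+(1+t)^{-\gamma}\right)\ge1.$$
At $t=0.15$ the two factors exceed $0.55021$ and $1.81765$, and the product of these numbers exceeds $1$. Taking the logarithmic derivative shows that $\Psi'(t)\ge0$ exactly when
$$(1+t)+(1+t)^{\gamma+1}\ge\frac{\gamma}{\gamma-1}(p+t).$$
The left side is at least $2+3.44t$ and the right side is at most $2.022+3.271t$. So $\Psi$ is increasing for $t\ge0.15$.\qed

\end{document}
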